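# THE LE CAM DISTANCE BETWEEN SCALAR ERGODIC DIFFUSIONS AND WHITE NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A scalar ergodic diffusion with unit diffusion coefficient, whose drift is unknown on a compact interval only, is compared with the Gaussian experiments of Dalalyan and Reiß. For a known initial law and parameter sets that are open for uniform convergence of the invariant density, both deficiencies with respect to a Gaussian shift with continuous design are computed exactly, at every time horizon $T$. They are crossing probabilities of the local time. On shrinking $L^2$-neighbourhoods of radius at least $T^{-\tau}$, $\tau<1/2$, with the invariant density localised in a Hölder norm, the Le Cam distance is determined together with its asymptotic constant. For Hölder drifts of regularity $\beta\in(0,1)$ its exact order is found locally and globally. The known global rate cannot be improved for the mixed Gaussian experiment as originally tuned. Some other tuning gives asymptotic equivalence if and only if $\beta>1/4$.

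*Mathematics Subject Classification.* 62B15, 62G20, 62M05, 60J55.

*Key words and phrases.* Le Cam deficiency, lower bound, ergodic diffusion, local time, exact constant.

## 1. INTRODUCTION

The Le Cam distance between two experiments measures how much risk can be lost when statistical procedures are moved from one to the other. Since Brown and Low (1996) and Nussbaum (1996), it has been shown to tend to zero for many pairs of nonparametric models. Much less is known about its size. Brown and Zhang (1998) proved that it stays away from zero in some classical cases of smoothness $1/2$. Ray and Schmidt-Hieber (2018) determined it up to constants for density estimation and white noise with smoothness in $(1/2,1]$. Exact values are mainly available for parametric experiments with an invariance structure, see Torgersen (1991).

For null recurrent diffusions a mixed Gaussian approximation is due to Delattre and Hoffmann (2002). Our starting point is the ergodic scalar case treated by Dalalyan and Reiß (2006), henceforth [DR]. They regard the local time as a random design and make it deterministic by a coupling. This gives local equivalence with a Gaussian shift on $L^2$-neighbourhoods of radius $o(T^{-1/4})$, and global equivalence with a mixed Gaussian experiment for Hölder regularity $\beta>1/2$. Dalalyan and Reiß (2007) extend the method to several dimensions, again with $\beta>1/2$ in the scalar case, and Genon-Catalot and Larédo (2014) study time discretisation. These results bound the Le Cam distance from above. We know of no lower bounds for the distances considered in [DR]. In this paper we prove lower bounds and construct Markov kernels that attain them.

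To state the results, we fix an interval $I=[-D,D]$ and a locally Lipschitz function $b_0$ of at most linear growth with $b_0(x)\operatorname{sgn}(x)\le-\gamma<0$ for large $|x|$. Let $\mathcal L$ be the space of Lipschitz functions on $\mathbb R$ that vanish outside $I$. We observe

$$dX_t=(b_0+h)(X_t)\,dt+dW_t,\qquad t\in[0,T],\tag{1.1}$$

with unknown $h\in\Theta\subset\mathcal L$. The invariant density is $\mu_h(x)\propto\exp(2\int_0^x(b_0+h))$, and $L_T=(L_T^x)_{x\in I}$ is the local time. The stationary experiment is denoted by $\mathbb E(T)$, and the experiment with known initial law $\pi$ by $\mathbb E_\pi(T)$. A *design* is a bounded Borel function $m\ge0$ on $I$. It defines the Gaussian shift experiment $\mathbb F(m)$ given by

$$dZ_x=h(x)\sqrt{m(x)}\,dx+dB_x,\qquad x\in I.\tag{1.2}$$

The local approximation of [DR] is equivalent to $\mathbb F(T\mu_0)$. We write $\delta(\mathbb A,\mathbb B)$ for the deficiency incurred in simulating $\mathbb B$ from $\mathbb A$, and $\Delta$ for the larger of the two deficiencies.

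Our first result is not asymptotic. If $m$ is continuous and $\Theta$ is open for uniform convergence of $\mu_h$, then for every $T>0$

$$\delta(\mathbb F(m),\mathbb E_\pi(T))=\sup_{h\in\Theta}\mathbf P_h(L_T\not\le m),\qquad \delta(\mathbb E_\pi(T),\mathbb F(m))=\sup_{h\in\Theta}\mathbf P_h(L_T\not\ge m).\tag{1.3}$$

Inequalities between functions are understood on all of $I$. On such classes, cutting off the local time at the design, as in [DR], is exactly optimal.

Next, let $\sqrt T(\mu_h/\mu_0-1)$ range over a fixed ball in a Hölder norm of exponent $\lambda\in(0,1/2)$, and impose $\int h^2\mu_0\le\varepsilon^2$. If $\varepsilon\to0$ and $\varepsilon\ge T^{-\tau}$ for some $\tau<1/2$, then

$$\Delta(\mathbb E(T),\mathbb F(T\mu_0))\sim\kappa\,\varepsilon .\tag{1.4}$$

The constant $\kappa$ is given in (3.2) in terms of the Gaussian fluctuations of the local time. The corresponding bound in [DR] is of order $T^{1/4}\varepsilon$. If the $L^2$-ball is replaced by a Hölder class of regularity $\beta\in(0,1)$, the exact order is $T^{-\beta/(2\beta+1)}$.

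Finally, the global approximation $\mathbb H(\varphi,T)$ of [DR] consists of the observations

$$U_x=\sqrt{\mu_h(x)}+\varphi\tilde B_x,\qquad dZ_x=(b_0+h)(x)U_x\,dx+T^{-1/2}dB_x,\qquad x\in I.\tag{1.5}$$

Here $\tilde B$ is a two-sided Brownian motion with a standard normal value at the origin, independent of $B$. For Hölder classes of regularity $\beta\in(0,1)$ we show, uniformly in $\varphi>0$,

$$\Delta(\mathbb E(T),\mathbb H(\varphi,T))\asymp 1\wedge T^{1/(4\beta+2)}\Big(\varphi+\frac1{T\varphi^2}\Big).\tag{1.6}$$

For the value $\varphi=T^{-1/4}$ used in [DR], both their rate and their condition $\beta>1/2$ are therefore sharp. The best value, however, is of order $T^{-1/3}$, and it gives asymptotic equivalence precisely for $\beta>1/4$.

Formula (1.3) is proved in Section 2, the local asymptotics in Section 3 and the global result in Section 4. The estimates for the local time are collected in the Appendix.

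## 2. EXACT DEFICIENCIES

**2.1. The general idea.** Label each increment of the diffusion by its position $x$ and by the local time $\ell$ accumulated there so far. A path of infinite length then becomes a white noise in the variables $(\ell,x)$ with signal $h(x)$. The diffusion experiment uses the region below the graph of $L_T$, and $\mathbb F(m)$ uses the region below $m$. Whenever one region contains the other, the larger experiment can reproduce the smaller one.

For the converse we add rapidly oscillating signals to the drift. They hardly change the law of the local time, but the accuracy with which they can be recognised depends on it. A statistician who observes the path knows where $L_T$ exceeds $m$ and can stake the decision on those places. We reward this in such a way that no comparable choice helps in the Gaussian experiment.

**2.2. Comparison of experiments.**

**2.1. Definition.** *Let $\mathbb A=(P_h)_{h\in\Theta}$ and $\mathbb B=(Q_h)_{h\in\Theta}$. The error at $h$ of a Markov kernel $\mathsf K$ from $\mathbb A$ to $\mathbb B$ is $\sup_E|P_h\mathsf K(E)-Q_h(E)|$. The deficiency $\delta(\mathbb A,\mathbb B)$ is the infimum over $\mathsf K$ of the maximal error.*

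Besides the triangle inequality we use four standard facts.

* For any prior and any gain function with values in $[0,1]$, the Bayes gain in $\mathbb B$ exceeds that in $\mathbb A$ by at most $\delta(\mathbb A,\mathbb B)$.
* If $m'\le m$, then $\mathbb F(m')$ is obtained from $\mathbb F(m)$ without error, by rescaling and adding noise ([DR], Section 4.3). We call this *thinning*. By sufficiency, $\mathbb F(m)\otimes\mathbb F(m')$ is equivalent to $\mathbb F(m+m')$.
* Two standard Gaussian shifts whose means are at distance $r$ are at total variation distance at most $r/\sqrt{2\pi}$.
* If two experiments share a first component, and the second component is converted conditionally on the first, the error is at most the expected conditional error.

Let $\mathbf P_h$ be the law of (1.1) on the whole time axis, with canonical filtration $(\mathcal F_t)$. Under this law $W^h_t=X_t-X_0-\int_0^t(b_0+h)(X_s)ds$ is a Brownian motion. In this section the initial law is $\pi$. The local time is taken jointly continuous, and $\Phi$ is the standard normal distribution function.

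**2.3. Likelihood ratio and equivalence mappings.** The next lemma is the argument of [DR], Proposition 2.13, with an infinite horizon. For Brownian motion the same white noise is studied by Aïdékon, Hu, and Shi (2024).

**2.2. Lemma.** *For bounded Borel functions $f$ with bounded support in $\mathbb R_+\times I$ put*
$$Y(f)=\int_0^\infty f(L_t^{X_t},X_t)\,dW_t^0 .$$
*Under $\mathbf P_h$ the process $Y$ is Gaussian, with mean $\iint f(\ell,x)h(x)\,d\ell\,dx$ and covariance $\iint f\tilde f\,d\ell\,dx$.*

*Proof.* We have $\min_IL_t\to\infty$ almost surely. This follows from Lemma 5.1 for a stationary start, and then for any start by recurrence and the strong Markov property. Hence the integral ends at a stopping time that is finite under every $\mathbf P_h$, and it is defined under all these laws simultaneously.

The extended occupation formula (Revuz and Yor 1999, Ex. VI.1.15) gives $\int_0^\infty f(L_t^{X_t},X_t)dt=\iint f$. Applied to $fh$ and $f^2$, it shows that $Y(f)-\iint fh$ is the limit of a continuous martingale with deterministic terminal bracket $\iint f^2$. The exponential martingale identifies its law as $N(0,\iint f^2)$. Linearity in $f$ completes the proof. $\square$

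For a design $m$ and bounded functions $f$ on $I$ set $Z^m(f)=Y(\mathbb 1_{\{\ell\le m(x)\}}f(x))$. Observing $Z^m$ on a countable dense set of functions is equivalent to $\mathbb F(m)$. On the $\sigma$-field generated by $Y$ below the graph of $m$, the density of $\mathbf P_h$ with respect to $\mathbf P_0$ is
$$\Lambda_h^m=\exp\Big(Z^m(h)-\frac12\int h^2m\Big).$$

**2.3. Proposition.** *For $E\in\mathcal F_T$ with $E\subset\{L_T\le m\}$ we have*
$$\mathbf E_0[\Lambda^m_h\mathbb 1_E]=\mathbf P_h(E).\tag{2.1}$$
*There are kernels from $\mathbb F(m)$ to $\mathbb E_\pi(T)$ and from $\mathbb E_\pi(T)$ to $\mathbb F(m)$ whose errors at each $h\in\mathcal L$ are at most $\mathbf P_h(L_T\not\le m)$ and $\mathbf P_h(L_T\not\ge m)$, respectively.*

*Proof.* The variable $\Lambda_h^m$ is the limit of the stochastic exponential of $\int h(X_t)\mathbb 1_{\{L_t^{X_t}\le m(X_t)\}}dW^0_t$. The bracket of this integral is bounded, so the exponential is a uniformly integrable $\mathbf P_0$-martingale. On $\{L_T\le m\}$ its value at time $T$ is the Girsanov density of $\mathbf P_h$ on $\mathcal F_T$. This proves (2.1).

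As first kernel take the $\mathbf P_0$-conditional law of $(X_t)_{t\le T}$ given $Z^m$. Its output at $h$ is the probability measure $E\mapsto\mathbf E_0[\Lambda_h^m\mathbb 1_E]$. By (2.1) this agrees with $\mathbf P_h$ on all subsets of $\{L_T\le m\}$.

As second kernel take the integrals defining $Z^m$, stopped at time $T$. The omitted part of $Z^m(f)$ has bracket $\int f^2(m-L_T)_+$, so it vanishes on $\{L_T\ge m\}$. $\square$

For deterministic starting points these kernels can be chosen measurably in the starting point.

**2.4. Oscillating alternatives.**

**2.4. Definition.** *Let $h,f_1,\dots,f_d\in\mathcal L$ with $f_if_k=0$ for $i\ne k$, and put $f^n_{ij}(x)=\sqrt2f_i(x)\cos(njx)$. We call $(h,f_1,\dots,f_d)$ admissible if, for every $(j_1,\dots,j_d)\in\{1,2,\dots\}^d$, the function $h+\sum_if^n_{ij_i}$ lies in $\Theta$ for all large $n$.*

**2.5. Proposition.** *For an admissible family set $a_i=(\int f_i^2L_T)^{1/2}$ and $c_i=(\int f_i^2m)^{1/2}$. Then for all $t\in\mathbb R$*
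$$\delta(\mathbb F(m),\mathbb E_\pi(T))\ge\mathbf E_h\Phi\big(t+|(a-c)_+|\big)-\Phi(t),\tag{2.2}$$
$$\delta(\mathbb E_\pi(T),\mathbb F(m))\ge\Phi(t)^d-\mathbf E_h\prod_{i=1}^d\Phi(t+a_i-c_i).\tag{2.3}$$
*Here $|\cdot|$ is the Euclidean norm and the positive part is taken coordinatewise.*

*Proof.* Fix $M$ and restrict both experiments to the parameters $h+\sum_if^n_{ij_i}$ with $(j_i)\in\{1,\dots,M\}^d$. We first let $n\to\infty$. By the Riemann–Lebesgue lemma, almost surely for each $s\le T$,
$$\int f^n_{ij}f^n_{kl}L_s\to\mathbb 1_{\{(i,j)=(k,l)\}}\int f_i^2L_s,\qquad\int f^n_{ij}L_s\to0.$$
These are the brackets of the martingales $\int f^n_{ij}(X)dW^h$ with each other and with $W^h$. We use the following stable limit theorem (Jacod and Shiryaev 2003, Theorem IX.7.3). If the brackets of a vector of Brownian integrals converge in probability to a continuous limit, and their brackets with the Brownian motion tend to zero, then the integrals converge stably to a conditionally centred Gaussian martingale with the limiting covariance.

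It follows that the log-likelihood ratios with respect to $\mathbf P_h$ converge jointly in law to $\sum_i(a_iz_{ij_i}-a_i^2/2)$, where the $z_{ij}$ are independent standard normal variables, independent of $a$. This limit belongs to the experiment $\mathbb O_M(a)$ of observing $a$, with its $\mathbf P_h$-law, and
$$y_{ij}=a_i\mathbb 1_{\{j=j_i\}}+z_{ij},\qquad i\le d,\ j\le M.$$
For a finite parameter set, convergence in law of the likelihood ratios to those of a limit experiment implies convergence in $\Delta$ (Strasser 1985, Section 60). The restrictions of $\mathbb F(m)$ converge in the same way to $\mathbb O_M(c)$. It is thus enough to bound the deficiencies between these two limits as $M\to\infty$.

Take the uniform prior. A *ranking* is a collection of bijections $\sigma_1,\dots,\sigma_d$ from $\{1,\dots,M\}$ onto the scores $\Phi^{-1}(r/(M+1))$, $r=1,\dots,M$. Let $\mathcal U\subset\mathbb R^d$ be a half-space or an orthant whose indicator is nondecreasing in each coordinate. The gain of a ranking is the indicator of $(\sigma_i(j_i))_i\in\mathcal U$.

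In $\mathbb O_M(a)$ the indices $j_i$ are a posteriori independent, with weights proportional to $e^{a_iy_{ij}}$. Ranking in the order of the $y_{ij}$ makes each $\sigma_i(j_i)$ stochastically largest. It is therefore optimal for all $\mathcal U$ at once. For this ranking the posterior probability of $\sigma_i(j_i)\le u$ is
$$\frac{\sum_je^{a_iy_{ij}}\mathbb 1_{\{y_{ij}\le\hat u\}}}{\sum_je^{a_iy_{ij}}},$$
where $\hat u$ is an empirical quantile tending to $u$. By the law of large numbers, the ratio tends in probability to $\Phi(u-a_i)$. Hence the maximal posterior gain tends in probability to $N(a,\mathrm{Id})(\mathcal U)$. The same holds with $c$ in place of $a$.

The orthant $\{u:u_i\ge c_i-t\text{ for all }i\}$ now gives (2.3).

For (2.2), fix a finite set of unit vectors $v\in\mathbb R_+^d$. The statistician may abstain and receive $\Phi(t)$, or choose a ranking together with one of the half-spaces $\{u:v\cdot(u-c)\ge-t\}$. In $\mathbb O_M(c)$ the Bayes gain tends to $\Phi(t)$. In $\mathbb O_M(a)$ it tends to
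$$\mathbf E_h\Phi\big(t+(\max_vv\cdot(a-c))_+\big).$$
Letting the finite set become dense yields (2.2). $\square$

The ranking problem is a version of list decoding (Elias 1957) for orthogonal signals. Ranking separately for each $i$ prevents a surplus of information at one place from making up for a shortage at another.

**2.6. Theorem.** *Let $\Theta\subset\mathcal L$ be nonempty and open for the metric $\sup_I|\mu_h-\mu_{\tilde h}|$. Then (1.3) holds for every $T>0$, every initial law $\pi$ and every continuous design $m$.*

*Proof.* The upper bounds are in Proposition 2.3. For the lower bounds fix $h\in\Theta$. The primitives of $f^n_{ij}$ tend to zero uniformly, so every family with base point $h$ is admissible.

Divide $I$ into $d$ equal cells and let $f_i$ be $R$ times the hat function on the $i$th cell. The signs of $a_i-c_i$ do not depend on $R$. Let $R\to\infty$, and afterwards $t\to-\infty$ in (2.2) and $t\to\infty$ in (2.3). This gives the lower bounds
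$$\mathbf P_h(a_i>c_i\text{ for some }i)\qquad\text{and}\qquad\mathbf P_h(a_i<c_i\text{ for some }i).$$
By continuity, $L_T\not\le m$ implies the first event for all large $d$, and $L_T\not\ge m$ implies the second. Fatou's lemma concludes the proof. $\square$

## 3. LOCAL ASYMPTOTICS

**3.1. Local experiments.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mathbb R,\mu_0)$. Let $|g|_0=\sup_I|g|$. For $\lambda>0$ let $|g|_\lambda$ be the sum of $|g|_0$ and the $\lambda$-Hölder constant of $g$ on $I$.

**3.1. Definition.** *Fix $\lambda\in[0,1/2)$ and $\zeta>0$. With $g_h=\sqrt T(\mu_h/\mu_0-1)$ we set*
$$\mathcal N_T=\{h\in\mathcal L:|g_h|_\lambda<\zeta\},\qquad\mathcal G=\Big\{g\in C^1(\mathbb R):g'\in\mathcal L,\ \int g\mu_0=0,\ |g|_\lambda<\zeta\Big\}.$$

By Lemma 5.1, this is the order of accuracy with which $L_T/T$ estimates the invariant density. The case $\lambda=0$ corresponds to Corollary 2.17 in [DR]. For $T>\zeta^2$ the map $h\mapsto g_h$ is a bijection from $\mathcal N_T$ onto $\mathcal G$.

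On $\mathcal N_T$ we have $\Delta(\mathbb E(T),\mathbb E_{\mu_0}(T))\le\zeta T^{-1/2}$, which is negligible in all that follows. In this section $\mathbf P_h$ therefore has initial law $\mu_0$. From now on $T$ is large, and constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on $h$ or $T$.

Let $F_h$ be the distribution function of $\mu_h$. For $x\in I$ put
$$q^h_x(u)=\frac{2\,(F_h(u)-\mathbb 1_{\{u>x\}})}{\mu_h(u)},\qquad q_x=q_x^0,\qquad G_T(x)=\sqrt T\Big(\frac{L_T^x}{T\mu_0(x)}-1\Big).\tag{3.1}$$
Let $G$ be the continuous centred Gaussian process on $I$ with covariance $\langle q_x,q_y\rangle$. The function $q_x\mathbb 1_{I^c}$ does not depend on $x$, and we denote its normalisation in $L^2(\mu_0)$ by $e_0$. Consequently $G$ is the sum of a nondegenerate normal variable and an independent process. Our constant is
$$\kappa=\frac1{\sqrt{8\pi}}\ \sup_{g\in\mathcal G}\ \sup_w\ \mathbf E\Big[\Big(\int_I(G+g)_+^2\,dw\Big)^{1/2}\Big]\in(0,\infty),\tag{3.2}$$
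where $w$ runs through the probability measures on $I$.

**3.2. Gaussian brackets.** Enclosing an experiment between a less and a more informative one is a known device, see Golubev, Nussbaum, and Zhou (2010). To keep the constant we need random brackets that follow the fluctuations of $L_T$. We predict these fluctuations from a small number of exactly Gaussian statistics.

Fix $\alpha\in(0,1/6]$ and set
$$N=\lceil T^\alpha\rceil,\qquad\bar\eta=NT^{-1/2},\qquad T_0=(1-\bar\eta)T.$$
Divide $I$ into equal cells $J_1,\dots,J_N$ with left endpoints $x_i$, and let $e_i=\mathbb 1_{J_i}/\|\mathbb 1_{J_i}\|$. With $A_t=\int_0^te_0^2(X_s)ds$ define, for $1\le i\le N$,
$$\xi_0=T_0^{-1/2}\int_0^\infty e_0(X_t)\mathbb 1_{\{A_t\le T_0\}}dW_t^0,\qquad\xi_i=T_0^{-1/2}Z^{T_0\mu_0}(e_i),\qquad\hat G_i=\sum_{k=0}^N\langle q_{x_i},e_k\rangle\xi_k .$$
The integral defining $\xi_0$ moves only outside $I$ and has a deterministic terminal bracket. The proof of Lemma 2.2 thus shows that, under every $\mathbf P_h$, the variable $\xi_0$ is standard normal and independent of $Y$. The following approximation is proved in the Appendix.

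**3.2. Proposition.** *For $h\in\mathcal N_T$, an extension of the probability space carries a copy of $G$ and a variable $\mathcal R$, with $(\mathbf E_h\mathcal R^p)^{1/p}\le C_pN^{-1/3}$ for all $p\ge1$, such that*
$$|G_T-G-g_h|_0\le\mathcal R,\qquad\max_i\sup_{x\in J_i}|G_T(x)-\hat G_i|\le C_*N^{-\lambda}+\mathcal R .$$

Let $V_i$ be the orthogonal complement of the constants in $L^2(J_i,\mu_0)$. We decompose
$$\sqrt T\,h=\sum_{i=1}^N(\vartheta_ie_i+h_i),\qquad\vartheta_i\in\mathbb R,\ h_i\in V_i .$$
For $\eta\in[-\bar\eta,\bar\eta]^N$ let $\mathbb V(\eta)$ be the experiment of observing each $\sqrt{1+\eta_i}\,h_i$ in independent standard white noise on $V_i$. Let $\bar G_i$ be a nearest point to $\hat G_i$ in $N^{-1}\mathbb Z\cap[-N/2,N/2]$, and put
$$\eta_i^\pm=T^{-1/2}\big(\bar G_i\pm(C_*N^{-\lambda}+2N^{-1/4})\big).$$
These are functions of $\xi=(\xi_0,\dots,\xi_N)$ with finitely many values, and $|\eta_i^\pm|<\bar\eta$.

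**3.3. Proposition.** *Let $\Theta\subset\mathcal N_T$. Suppose that for each $\eta$ there are kernels from $\mathbb V(0)$ to $\mathbb V(\eta)$ and from $\mathbb V(\eta)$ to $\mathbb V(0)$, with errors $r^+(\eta,h)$ and $r^-(\eta,h)$. Then*
$$\delta(\mathbb F(T\mu_0),\mathbb E(T))\le\sup_{h\in\Theta}\mathbf E_hr^+(\eta^+,h)+CN^2T^{-1/2},$$
$$\delta(\mathbb E(T),\mathbb F(T\mu_0))\le\sup_{h\in\Theta}\mathbf E_hr^-(\eta^-,h)+CN^2T^{-1/2}.$$

*Proof.* Define the random designs $m^\pm=T\mu_0\sum_i(1+\eta_i^\pm)\mathbb 1_{J_i}$, which exceed $T_0\mu_0$. Let $\mathbb S^\pm$ be the experiment of observing $(\xi,Z^{m^\pm})$. For each possible value $m$, the event $\{m^\pm=m\}$ depends only on $\xi_0$ and on $Y$ below $m$. The likelihood ratio of $\mathbb S^\pm$ therefore equals $\Lambda_h^m$ on this event.

Consider
$$\Omega_T=\{A_T\ge T_0,\ m^-\le L_T\le m^+\}.$$
It occurs as soon as $A_T\ge T_0$, $\mathcal R\le N^{-1/4}$ and $\max_i|\hat G_i|\le N/2$. Proposition 3.2, Lemma 5.1 and Markov's inequality with a large $p$ give $\mathbf P_h(\Omega_T^c)\lesssim T^{-1}$.

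On $\{A_T\ge T_0,\ L_T\ge T_0\mu_0\}$ the integrals defining $\xi$ are complete at time $T$. So $\Omega_T\cap\{m^+=m\}$ belongs to $\mathcal F_T$ up to null sets, and on $\Omega_T$ the pair $(\xi,Z^{m^-})$ can be computed from the observed path. Summing (2.1) over the values of $m^+$ gives
$$\mathbf E_0[\Lambda_h^{m^+}\mathbb 1_E]=\mathbf P_h(E),\qquad E\in\mathcal F_T,\ E\subset\Omega_T.$$
The two constructions in Proposition 2.3 now yield
$$\delta(\mathbb S^+,\mathbb E_{\mu_0}(T))+\delta(\mathbb E_{\mu_0}(T),\mathbb S^-)\lesssim T^{-1}.$$

It remains to compare $\mathbb S^\pm$ with $\mathbb F(T\mu_0)$. The latter consists of independent variables $u_i\sim N(\vartheta_i,1)$ and an independent observation from $\mathbb V(0)$. Since $m^\pm/\mu_0$ is constant on each cell, Lemma 2.2 shows that $\mathbb S^\pm$ has two stages.

* First, $\xi_0\sim N(0,1)$ and $\xi_i\sim N(\sqrt{1-\bar\eta}\,\vartheta_i,1)$ are observed independently.
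* Given $\xi$, one observes independent variables $\xi_i'\sim N((\bar\eta+\eta_i^\pm)^{1/2}\vartheta_i,1)$ and, independently, $\mathbb V(\eta^\pm)$.

Integration by parts with $2h=(\log(\mu_h/\mu_0))'$ gives $|\vartheta_i|\lesssim\sqrt N$. Hence $\bar\eta|\vartheta|\lesssim N^2T^{-1/2}$.

To pass from $\mathbb S^-$ to $\mathbb F(T\mu_0)$, report $\xi_i$ as $u_i$ and convert $\mathbb V(\eta^-)$ into $\mathbb V(0)$.

To pass from $\mathbb F(T\mu_0)$ to $\mathbb S^+$, rotate each $u_i$ with an auxiliary normal variable. This gives two independent normal variables of variance one, with means $\sqrt{1-2\bar\eta}\,\vartheta_i$ and $\sqrt{2\bar\eta}\,\vartheta_i$. Report the first as $\xi_i$, simulate $\xi_0$ and compute $\eta^+$. Thin the second to obtain $\xi_i'$, and convert $\mathbb V(0)$ into $\mathbb V(\eta^+)$.

In both directions, the change of the first stage costs $O(\bar\eta|\vartheta|)$, and the conditional error is $r^\pm(\eta^\pm,h)$. $\square$

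**3.3. The exact constant.**

**3.4. Theorem.** *Let $\varepsilon=\varepsilon(T)\to0$ with $\varepsilon\ge T^{-\tau}$ for some $\tau<1/2$, and let $\Theta=\{h\in\mathcal N_T:\|h\|\le\varepsilon\}$. If $0<\lambda<1/2$, then*
$$\Delta(\mathbb E(T),\mathbb F(T\mu_0))\sim\delta(\mathbb F(T\mu_0),\mathbb E(T))\sim\kappa\,\varepsilon .$$
*If $\lambda=0$, both quantities are of exact order $\varepsilon$.*

*Proof.* For the upper bound choose $\alpha$ with $2\alpha<1/2-\tau$, so that $N^2T^{-1/2}=o(\varepsilon)$. Between $\mathbb V(0)$ and $\mathbb V(\eta)$ use the kernels that thin the cells with too much information and leave the others unchanged. Their errors satisfy
$$r^\pm(\eta,h)\le\frac{1+o(1)}{\sqrt{8\pi}}\Big(\sum_i(\eta_i)_\pm^2\|h_i\|^2\Big)^{1/2}.$$
The measure $w=(T\varepsilon^2)^{-1}\sum_i\|h_i\|^2\delta_{x_i}$ is deterministic and has mass at most one. Proposition 3.2 and the triangle inequality in $L^2(w)$ give
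$$\varepsilon^{-1}\mathbf E_hr^\pm(\eta^\pm,h)\le\frac1{\sqrt{8\pi}}\mathbf E\Big[\Big(\int(G+g_h)_\pm^2dw\Big)^{1/2}\Big]+O(N^{-\lambda})+o(1).$$
The law of $G$ and the set $\mathcal G$ are symmetric, so the first term is at most $\kappa$ for either sign. Proposition 3.3 gives the upper bounds.

For the lower bound fix $g\in\mathcal G$, a probability measure $w$ and an integer $d\ge2$. Let $h$ be the parameter with $g_h=g$. It satisfies $\|h\|=O(T^{-1/2})=o(\varepsilon)$. Divide $I$ into $d$ equal cells $I_i$, and let $\phi_i$ be the hat function on $I_i$ with $\|\phi_i\|=1$. Put
$$w_i=(1-1/d)\,w(I_i),\qquad f_i=\varepsilon\sqrt{w_i}\,\phi_i.$$

For each large $T$ this family is admissible. Indeed, as $n\to\infty$ the squared norms of the perturbed parameters tend to $\|h\|^2+(1-1/d)\varepsilon^2<\varepsilon^2$. Moreover, the primitives of $f^n_{ij}$ tend to zero uniformly and have bounded derivatives, so they tend to zero in $|\cdot|_\lambda$.

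In Proposition 2.5 we have $c_i=\varepsilon\sqrt{Tw_i}$ and $a_i=c_i(1+T^{-1/2}\langle\phi_i^2,G_T\rangle)^{1/2}$. By Proposition 3.2, the vector $(a-c)/\varepsilon$ converges in law to $(\frac12\sqrt{w_i}\langle\phi_i^2,G+g\rangle)_i$. Inequality (2.2) with $t=0$ and Fatou's lemma yield
$$\liminf_{T\to\infty}\frac{\delta(\mathbb F(T\mu_0),\mathbb E(T))}\varepsilon\ge\frac1{\sqrt{8\pi}}\mathbf E\Big[\Big(\sum_iw_i\langle\phi_i^2,G+g\rangle_+^2\Big)^{1/2}\Big].$$
As $d\to\infty$ the sum tends to $\int(G+g)_+^2dw$, by continuity of $G+g$. Apply Fatou's lemma again and take the supremum over $g$ and $w$. $\square$

**3.5. Remark.** *For constant $\varepsilon>0$ the same application of (2.2) gives a positive lower limit. Since the distance increases with $\varepsilon$, asymptotic equivalence on these neighbourhoods holds if and only if $\varepsilon\to0$.*

**3.4. Hölder classes.**

**3.6. Definition.** *Let $\beta\in(0,1)$. A set $\Theta\subset\mathcal L$ is a Hölder class of regularity $\beta$ if it is bounded in $|\cdot|_\beta$ and, for some nondegenerate interval $J\subset I$ and some $R>0$, contains all $h\in\mathcal L$ supported in $J$ with $|h|_\beta\le R$. We put $K=\lceil T^{1/(2\beta+1)}\rceil$.*

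This covers $\Sigma_0(\beta,L,b_0,I)-b_0$ from [DR], Definition 3.1, provided the $\beta$-Hölder constant of $b_0$ on $I$ is less than $L$ and $|b_0(0)|$ is less than their growth constant. Some such condition is needed to exclude trivial classes.

The upper bounds rest on a standard computation for additional Gaussian observations, compare Axelrod, Garg, Han, Sharan, and Valiant (2022, Example 3.1).

**3.7. Lemma.** *Suppose that all signals $\theta$ lie within distance $r$ of a fixed subspace of dimension at most $K$. For $s\ge1$, an observation of $\theta$ in white noise can be converted into one of $s\theta$ with error at most $(s-1)(r+\sqrt K)$. In particular, on a Hölder class and for designs $0<m\lesssim T$ and $m'$,*
$$\Delta(\mathbb F(m),\mathbb F(m'))\lesssim\sqrt K\,|m'/m-1|_0 .\tag{3.3}$$

*Proof.* Multiply the component in the subspace by $s$. The remaining error in the mean is at most $(s-1)r$. The wrong variance contributes a Kullback–Leibler divergence of at most $\frac K2(s^2-1-2\log s)\le K(s-1)^2$, and Pinsker's inequality gives the first claim.

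For (3.3) we may assume $|m'/m-1|_0\le1/2$. Approximation of $h$ by step functions on $K$ cells places $h\sqrt m$ within $O(\sqrt TK^{-\beta})=O(\sqrt K)$ of a subspace of dimension $K$. Combine the first claim with thinning. $\square$

For the lower bounds the frequencies can no longer be sent to infinity. We use instead an exact property of posteriors on three points.

**3.8. Lemma.** *Let $\mathbb A$ and $\mathbb B$ have parameter $\theta\in\{-1,0,1\}^K$ and log-likelihood ratios*
$$\sum_j(\theta_jy_j-\theta_j^2c_j/2)\qquad\text{and}\qquad\sum_j(\theta_ju_j-\theta_j^2a_j/2),$$
*where $y_j$, $u_j$ and $a_j\ge0$ are statistics and the $c_j\ge0$ are constants. Suppose that for some $C_0,p,\eta>0$ and every $\theta$,*
$$\max_j\mathbf E_\theta(|u_j|+a_j)\le C_0,\qquad\mathbf P_\theta(a_j\ge c_j+\eta\text{ for all }j)\ge p.$$
*Then $\delta(\mathbb A,\mathbb B)\ge c\,(1\wedge\eta\sqrt K)$ for $K\ge K_0$, where $c>0$ and $K_0$ depend only on $C_0$ and $p$.*

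*Proof.* Take the uniform prior. An action consists of a vector $v\in\mathbb R^K$ and a set $S\subset\{1,\dots,K\}$. Its gain is the probability of winning the following game. Each $j\in S$ is retained independently with probability
$$\exp\big(-v_j\theta_j-|v_j|-c_j(1-\theta_j^2)/2\big)\le1.$$
If $n$ indices are retained and $n_0$ of them have $\theta_j=0$, the game is won with probability $\psi_n(n_0)$. Here $\psi_n$ is the nondecreasing randomised threshold test with mean $1/2$ under $\mathrm{Bin}(n,1/3)$.

In $\mathbb A$, condition on the data, the action and the set of retained indices. The retained $\theta_j$ are then independent, with weights proportional to $e^{(y_j-v_j)\theta_j}$. Each is zero with probability $(1+2\cosh(y_j-v_j))^{-1}\le1/3$. So the Bayes gain is at most $1/2$.

In $\mathbb B$ put $C_1=4C_0/p$ and choose
$$v=u,\qquad S=\{j:|u_j|+a_j\le C_1,\ a_j\ge c_j+\eta\}.$$
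The retained $\theta_j$ are conditionally independent with weights $e^{-(a_j-c_j)\theta_j^2/2}$. Each is zero with probability at least $(1+2e^{-\eta/2})^{-1}\ge1/3+c'(1\wedge\eta)$. In particular, the conditional gain is never below $1/2$.

By Markov's inequality, $|S|\ge K/2$ with probability at least $p/2$. Each index in $S$ is retained with probability at least $e^{-2C_1}$. For large $K$ we thus have $n\ge e^{-2C_1}K/4$ with probability at least $p/4$.

The derivative in $s$ of the mean of $\psi_n$ under $\mathrm{Bin}(n,s)$ is $n$ times a convex combination of two point probabilities of $\mathrm{Bin}(n-1,s)$, at points $n/3+O(1)$. By Stirling's formula it is at least $c''\sqrt n$ for large $n$ and $0\le s-1/3\le n^{-1/2}$. On the event above, the conditional gain therefore exceeds $1/2$ by a positive multiple of $1\wedge\eta\sqrt K$. $\square$

We apply the lemma to $h=\sum_{j\le K}\theta_j\phi_j$. The $\phi_j$ are translates of $K^{-\beta}\phi(K\,\cdot)$ with disjoint supports in $J$, where $\phi\ne0$ is a fixed smooth function with small support and $\int\phi=0$. If $\phi$ is small enough, these functions form a subset $\Theta_K$ of the given Hölder class. Their primitives are $O(K^{-1-\beta})$, and on $\Theta_K$
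$$T\int\phi_j^2\asymp1,\qquad|\mu_h/\mu_0-1|_0\lesssim(KT)^{-1/2},\qquad|g_h|_\lambda\lesssim K^{\lambda-1/2}.\tag{3.4}$$
In particular, $\Theta_K\subset\mathcal N_T$ for large $T$.

**3.9. Theorem.** *On the intersection of $\mathcal N_T$ with a Hölder class of regularity $\beta\in(0,1)$,*
$$\Delta(\mathbb E(T),\mathbb F(T\mu_0))\asymp T^{-\beta/(2\beta+1)}.$$

*Proof.* The asserted order is $\sqrt{K/T}$. The signal $\sum_ih_i$ is an orthogonal projection of $\sqrt Th$, so it lies within $O(\sqrt K)$ of a fixed subspace of dimension at most $K$. Lemma 3.7 and thinning give $r^\pm(\eta,h)\lesssim\sqrt K\max_i|\eta_i|$. Proposition 3.2 gives $\mathbf E_h\max_i|\eta_i^\pm|\lesssim T^{-1/2}$. The upper bound follows from Proposition 3.3, with $\alpha$ so small that $N^2\le\sqrt K$.

For the lower bound apply Lemma 3.8 on $\Theta_K$ to $\mathbb F(T\mu_0)$ and $\mathbb E_{\mu_0}(T)$. Here
$$c_j=T\|\phi_j\|^2,\qquad a_j=\int\phi_j^2L_T,\qquad u_j=\int_0^T\phi_j(X_t)dW_t^0 .$$
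We have $\mathbf E_ha_j\lesssim1$, and $u_j-\theta_ja_j$ has second moment $\mathbf E_ha_j$. On $\{\min_IG_T\ge1\}$ we have $a_j-c_j\gtrsim T^{-1/2}$ for all $j$. The probability of this event is bounded away from zero by Proposition 3.2, since $\mathbf P(\min_IG>\zeta+2)>0$. The lemma thus applies with $\eta\asymp T^{-1/2}$. $\square$

## 4. GLOBALISATION

**4.1. Main result.** We now drop the localisation and consider the experiment $\mathbb H(\varphi,T)$ of (1.5).

**4.1. Theorem.** *On a Hölder class of regularity $\beta\in(0,1)$ we have, for all large $T$ and uniformly in $\varphi>0$,*
$$\Delta(\mathbb E(T),\mathbb H(\varphi,T))\asymp\delta(\mathbb E(T),\mathbb H(\varphi,T))\asymp1\wedge T^{1/(4\beta+2)}\Big(\varphi+\frac1{T\varphi^2}\Big).$$

**4.2. Corollary.** *On such a class,*
$$\Delta(\mathbb E(T),\mathbb H(T^{-1/4},T))\asymp1\wedge T^{\frac{1-2\beta}{8\beta+4}},\qquad\inf_{\varphi>0}\Delta(\mathbb E(T),\mathbb H(\varphi,T))\asymp1\wedge T^{\frac{1-4\beta}{12\beta+6}}.$$
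*The second order is attained at $\varphi=T^{-1/3}$. For $\beta\le1/4$ no choice of $\varphi(T)$ gives asymptotic equivalence.*

The upper bound in the first relation is Remark 3.6 in [DR]. The two terms in Theorem 4.1 reflect the two roles of $U$. Its noise perturbs the design of $Z$ by a relative amount $\varphi$, and $U$ itself adds information of relative size $(T\varphi^2)^{-1}$. We abbreviate
$$s=(T\varphi^2)^{-1},\qquad\rho=\varphi+s\ge T^{-1/3}.$$

**4.2. Linearisation.** For a positive continuous function $\nu$ on $I$ set
$$U^\nu_x=\sqrt{\nu(0)}+\int_0^x(b_0+h)\sqrt\nu+\varphi\tilde B_x .$$
For known $\nu$, observing $U^\nu$ is equivalent to $\mathbb F(\varphi^{-2}\nu)$. Since $(\sqrt{\mu_h})'=(b_0+h)\sqrt{\mu_h}$, we have $U=U^{\mu_h}$. The Cameron–Martin formula gives
$$\|\mathrm{Law}(U)-\mathrm{Law}(U^\nu)\|_{TV}\lesssim\varphi^{-1}\big|\sqrt\nu-\sqrt{\mu_h}\big|_0 .\tag{4.1}$$
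Given $U$, the observation $Z$ in (1.5) is equivalent to $\mathbb F(TU^2)$.

**4.3. Proof of the lower bound.** We restrict the parameter to $\Theta_K$.

First let $\varphi\ge T^{-1/2}$, so that $s\le1$. Let $\mathbb H'$ consist of $U'=U^{\mu_0}$ and, given $U'$, of $\mathbb F(T(U'^2\wedge2\mu_0))$. Thinning, (4.1) and (3.4) give $\delta(\mathbb H,\mathbb H')\lesssim\sqrt{s/K}$. The likelihood of $\mathbb H'$ has the form required in Lemma 3.8, with
$$a_j=T\int\phi_j^2\big(s\mu_0+U'^2\wedge2\mu_0\big)\lesssim1.$$
Again $u_j-\theta_ja_j$ has second moment $\mathbf E_\theta a_j$.

The mean of $U'$ is $\sqrt{\mu_0}+O((KT)^{-1/2})=\sqrt{\mu_0}+o(\varphi)$. On the event $\{\min_I\tilde B\ge2\}$, which has a fixed positive probability, we therefore have $U'\ge\sqrt{\mu_0}+\varphi$. On this event $a_j-T\|\phi_j\|^2\gtrsim1\wedge\rho$ for all $j$. Lemma 3.8, Theorem 3.9 and the triangle inequality yield
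$$c\,(1\wedge\sqrt K\rho)\le\delta(\mathbb F(T\mu_0),\mathbb H')\le C\sqrt{K/T}+\delta(\mathbb E(T),\mathbb H)+C\sqrt{s/K}.$$
Both remainders tend to zero. They are also $o(\sqrt K\rho)$, because $\rho\ge T^{-1/3}$, $s\le\rho$ and $K\sqrt\rho\ge T^{1/6}$. This proves the lower bound in this range.

Now let $\varphi<T^{-1/2}$. Then $U^2\ge\mu_0/2$ with probability tending to one, and on that event we thin $Z$ to the design $T\mu_0/2$. Next we add noise to $U$ to raise its noise level to $T^{-1/2}$, and we apply (4.1) with $\nu=\mu_0$. Merging the two observations shows $\delta(\mathbb H,\mathbb F(\frac32T\mu_0))\to0$. By Lemma 3.8, $\delta(\mathbb F(T\mu_0),\mathbb F(\frac32T\mu_0))\gtrsim1$. The same triangle inequality gives $\delta(\mathbb E(T),\mathbb H)\gtrsim1$. $\square$

**4.4. Proof of the upper bound.** We follow the splitting scheme of Nussbaum (1996) and [DR], using the kernels constructed above. We may assume $\sqrt K\rho\le1$, so that $\varphi\le K^{-1/2}$. Put $S=T/2$ and $\eta=T^{\alpha-1/2}$. Since $\beta<1$, we can choose $\alpha\in(0,1/6]$ with $T^{2\alpha}\le KT^{-1/3}$. Then
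$$\eta\le\rho,\qquad\eta/\varphi=T^\alpha\sqrt s\le\sqrt K\rho .\tag{4.2}$$

If both $\nu/\mu_h$ and $L_S/(S\mu_h)$ are within $\eta$ of one on $I$, then $(1-3\eta)S\nu\le L_S\le(1+3\eta)S\nu$. Combining Proposition 2.3 with (3.3), we obtain kernels in both directions between $\mathbb E_\pi(S)$ and $\mathbb F(S\nu)$. At every $h$ with $|\nu/\mu_h-1|_0\le\eta$, their errors are at most
$$C\sqrt K\eta+\mathbf P_h\big(|L_S/(S\mu_h)-1|_0>\eta\big),\tag{4.3}$$
where the initial law is $\pi$. By Lemma 5.1 the probability is $O(T^{-1})$ when $\pi\le2\mu_h$.

The estimators below are rounded to countable sets, with relative accuracy $T^{-1}$, so that the kernels depend measurably on them. Events on which they fail have probability $O(T^{-1})$, and there the kernels may be arbitrary.

*Step 1.* From a stationary path on $[0,S]$ we obtain, by rounding $L_S/S$, a positive continuous estimator $\hat\mu$ with $|\hat\mu/\mu_h-1|_0\le\eta$ outside an event of probability $O(T^{-1})$. Let $\mathbb C$ consist of this path and, conditionally on it, of $\mathbb F(S\hat\mu)$.

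Given its first half, the second half of $\mathbb E(T)$ is a diffusion started at $X_S$. Apply (4.3) conditionally and average over $X_S\sim\mu_h$. This gives
$$\Delta(\mathbb E(T),\mathbb C)\lesssim\sqrt K\eta .$$

*Step 2.* By sufficiency, $\mathbb H$ is equivalent to $(U,Z^{(1)},Z^{(2)})$, where, given $U$, the $Z^{(i)}$ are independent observations from $\mathbb F(SU^2)$.

Outside an event of probability $O(T^{-1})$, the process $U$ exceeds a fixed positive constant. Then $\tilde H(x)=S^{-1/2}\int_{-D}^xU^{-1}dZ^{(1)}$ differs from $\int_{-D}^xh$ by a conditionally Gaussian martingale with bracket $O(T^{-1})$. Extend $\tilde H$ by constants outside $I$, round it, and let $\tilde\mu$ be the probability density proportional to $\mu_0e^{2\tilde H}$. With probability $1-O(T^{-1})$ we have $\sup_{\mathbb R}|\tilde\mu/\mu_h-1|\le\eta$.

Conditionally on $(U,Z^{(1)})$ we make three replacements, each possible in both directions.

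* By (3.3), replacing $Z^{(2)}$ by $\mathbb F(S\tilde\mu)$ has expected cost $O(\sqrt K(\varphi+\eta))$.
* By (4.3), replacing this by $\mathbb E_{\tilde\mu}(S)$ costs $O(\sqrt K\eta)$.
* Changing the initial law from $\tilde\mu$ to $\mu_h$ costs at most $\eta$.

Thus $\Delta(\mathbb H,\mathbb C')\lesssim\sqrt K\rho$, where $\mathbb C'$ consists of $(U,Z^{(1)})$ and an independent stationary path on $[0,S]$.

*Step 3.* Compute $\hat\mu$ from the path in $\mathbb C'$. Conditionally on the path and on $U$, replace $Z^{(1)}$ by $\mathbb F(S\hat\mu)$. By (3.3) the expected cost is $O(\sqrt K(\varphi+\eta))$.

Now $U$ is independent of the other observations. By (4.1), replacing it by $U^{\hat\mu}$ costs $O(\eta/\varphi)$. Given the path, the two Gaussian observations merge into $\mathbb F((S+\varphi^{-2})\hat\mu)$. By (3.3) this is within $O(\sqrt Ks)$ of $\mathbb F(S\hat\mu)$. In view of (4.2), we have $\Delta(\mathbb C',\mathbb C)\lesssim\sqrt K\rho$.

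Together the three steps give $\Delta(\mathbb E(T),\mathbb H)\lesssim\sqrt K\rho$, which completes the proof of Theorem 4.1. $\square$

## 5. APPENDIX

**5.1. Moments of the local time.** We write $\|\cdot\|_p$ for the norm of $L^p(\mathbf P_h)$ and put
$$\Gamma_T(x)=\sqrt T\Big(\frac{L_T^x}{T\mu_h(x)}-1\Big),\qquad x\in I.$$
The representation in the next lemma is classical, see Kutoyants (2004). We include the proof because the bounds must not depend on the size or smoothness of $h$.

**5.1. Lemma.** *Suppose that $C^{-1}\le\mu_h/\mu_0\le C$ and that the initial law has a density bounded by $C\mu_h$. Then*
$$\Gamma_T(x)=T^{-1/2}\Big(\int_0^Tq_x^h(X_t)\,dW_t^h-\int_{X_0}^{X_T}q_x^h(u)\,du\Big).\tag{5.1}$$
*For $T\ge1$, $p\ge1$, $0\le\lambda'<1/2$ and bounded Borel functions $f$,*
$$\big\||\Gamma_T|_{\lambda'}\big\|_p\lesssim1,\qquad\Big\|\int_0^Tf(X_t)dt-T\int f\mu_h\Big\|_p\lesssim\sqrt T\sup|f|.$$
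*The constants depend only on $b_0$, $I$, $C$, $p$ and $\lambda'$.*

*Proof.* The generator is $v\mapsto(2\mu_h)^{-1}(\mu_hv')'$. It maps a primitive of $q_x^h$ to $1-\delta_x/\mu_h(x)$, so the Itô–Tanaka formula gives (5.1).

By the condition on $b_0$, the ratio $F_h/\mu_h$ is uniformly bounded on $(-\infty,D]$, and so is $(1-F_h)/\mu_h$ on $[-D,\infty)$. Hence the functions $q_x^h$ are uniformly bounded. All moments of $X_t$ are bounded as well, since its density is at most $C^2\mu_0$. The Burkholder–Davis–Gundy (BDG) inequality gives $\|\Gamma_T(x)\|_p\lesssim1$, and thus $\|L_T^x\|_p\lesssim T$.

For $x<y$ in $I$ we have $|q_x^h-q_y^h|\lesssim\mathbb 1_{(x,y]}$. For $p\ge2$, the BDG inequality and the occupation formula give
$$\|\Gamma_T(x)-\Gamma_T(y)\|_p\lesssim T^{-1/2}\Big(\int_x^y\|L_T^z\|_{p/2}\,dz\Big)^{1/2}+|x-y|\lesssim|x-y|^{1/2}.$$
Kolmogorov's criterion yields the bound on the Hölder norm.

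For the last assertion, apply Itô's formula to a primitive of $2\mu_h^{-1}\int_{-\infty}^\cdot(f-\int f\mu_h)\mu_h$. This function is bounded by a constant times $\sup|f|$, and the same argument applies. $\square$

**5.2. Proof of Proposition 3.2.** Let $\Pi$ be the orthogonal projection onto the span of $e_0,\dots,e_N$. The function $q_{x_i}$ agrees with $\Pi q_{x_i}$ outside $I$ and is uniformly Lipschitz inside each cell. Also $\mu_h/\mu_0=1+O(T^{-1/2})$ on $\mathbb R$. Therefore, almost everywhere,
$$|q_{x_i}-\Pi q_{x_i}|\lesssim N^{-1},\qquad|q^h_{x_i}-q_{x_i}|\lesssim T^{-1/2}.\tag{5.2}$$

Let $\chi_t$ be the indicator of $L_t^{X_t}\le T_0\mu_0(X_t)$ when $X_t\in I$, and of $A_t\le T_0$ otherwise. The centred predictor is
$$\hat G_i^\circ=\hat G_i-\mathbf E_h\hat G_i=T_0^{-1/2}\int_0^\infty(\Pi q_{x_i})(X_t)\,\chi_t\,dW_t^h .$$
Replacing $\chi_t$ by $\mathbb 1_{\{t\le T\}}$ changes the integral by a martingale whose bracket is at most a constant times
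$$\int_I|L_T-T_0\mu_0|+|A_T-T_0|.$$
By Lemma 5.1, all $L^p$-norms of this expression are $O(N\sqrt T)$. From (5.1), (5.2) and the BDG inequality we obtain
$$\|\hat G_i^\circ-\Gamma_T(x_i)\|_p\lesssim N^{-1}+N^{1/2}T^{-1/4}+NT^{-1/2}\lesssim N^{-1},$$
where we have used $\alpha\le1/6$.

Extend the independent standard normal variables $\xi_k-\mathbf E_h\xi_k$ to an isonormal process $\mathcal B$ on $L^2(\mu_0)$ with $\mathcal B(e_k)=\xi_k-\mathbf E_h\xi_k$. Let $G$ be the continuous version of $x\mapsto\mathcal B(q_x)$. Then $\hat G_i^\circ=\mathcal B(\Pi q_{x_i})$, and (5.2) gives $\|\hat G_i^\circ-G(x_i)\|_p\lesssim N^{-1}$.

For $p\ge2$, taking the maximum over $i$ costs a factor of at most $N^{1/2}$. The norms $|\Gamma_T|_{1/3}$ and $|G|_{1/3}$ have bounded moments, and $G_T=g_h+(\mu_h/\mu_0)\Gamma_T$. Consequently
$$\mathcal R=\max_i\sup_{x\in J_i}\Big(|G_T(x)-g_h(x)-\hat G_i^\circ|+|G(x)-\hat G_i^\circ|\Big)$$
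satisfies $\|\mathcal R\|_p\lesssim N^{-1/3}$. This proves the first inequality of the proposition.

For the second it remains to show that $|\mathbf E_h\hat G_i-g_h(x)|\lesssim N^{-\lambda}$ on $J_i$. We have $\mathbf E_h\hat G_i=\sqrt{T_0}\langle\Pi q_{x_i},h\rangle$. Put $l=\log(\mu_h/\mu_0)$, so that $l'=2h$. Integration by parts gives
$$\sqrt T\langle q_x,h\rangle=\sqrt T\Big(l(x)-\int l\mu_0\Big)=g_h(x)+O(T^{-1/2}).$$
On each cell the oscillations of $g_h$ and of $\sqrt T\,l$ are $O(N^{-\lambda})$. Inside each cell, the function $(q_{x_i}-\Pi q_{x_i})\mu_0$ has supremum and total variation $O(N^{-1})$. Integrating by parts on each of the $N$ cells, we find
$$\sqrt T\,|\langle q_{x_i}-\Pi q_{x_i},h\rangle|\lesssim N^{-\lambda}.$$
Since $T_0/T=1-\bar\eta$ and $\bar\eta\lesssim N^{-1}$, the assertion follows. $\square$
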